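# When is quantile density estimation a regression with independent errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial estimators of the quantile density are smoothers of the sample spacings. We determine when all $n-1$ spacings can be treated as independent. There are exactly three cases, separated by a weighted Sobolev distance to the asymmetric Laplace family. If the distance is zero, the spacings are asymptotically independent in total variation. If it is positive and finite, as for the normal distribution, they remain dependent, but they are contiguous to independent exponential variables and their total correlation has an explicit finite limit. If it is infinite, as for the lognormal distribution, their law is asymptotically singular to every product measure. A local version gives a necessary and sufficient condition for shrinking windows, and asymptotic normality of the local polynomial estimator at the boundary for normal and exponential tails.

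## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, density $f$, quantile function $Q$ and quantile density $q=Q'=1/(f\circ Q)$. Denote the order statistics by $X_{(1)}<\dots<X_{(n)}$ and the spacings by
$$D_i=X_{(i+1)}-X_{(i)},\qquad i=1,\dots,n-1 .$$
Jacobsen and Neumeyer (2026) estimate $q$ and its derivatives by fitting local polynomials to the points $(i/n,X_{(i)})$. They observe that this looks like a fixed design regression, but that regression theory is not directly available because the responses are dependent. Their derivative estimators use the data only through the spacings, and for the spacings there is a natural regression model,
$$nD_i=q(i/n)\,\xi_i,\qquad \xi_1,\dots,\xi_{n-1}\ \text{independent standard exponential}.\tag{1}$$
We ask for which $F$ this model, or any other model with independent spacings, is asymptotically correct.

Model (1) is exact for exponential samples, see Rényi (1953). It also underlies the analogy of Parzen (1979) between spacings and periodogram ordinates. A fixed number of central or intermediate spacings is asymptotically independent under weak conditions, see Pyke (1965) and Nagaraja et al. (2015). The latter authors also show that for a fixed number of extreme spacings this holds only in the Gumbel domain and in the Weibull domain with index one. Firmin (2026) obtains convergence in total variation for a fixed number of spacings around a given point.

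For uniform samples $o(n)$ spacings are asymptotically independent in total variation, see Runnenburg and Vervaat (1969) and Dümbgen et al. (2021). Growing numbers of extremes are approximated under rate conditions on the tail by Reiss (1989, Chapter 5), and Beirlant et al. (1999) use an exponential regression model for upper log-spacings. For Gaussian time series, Choudhuri et al. (2004) prove contiguity of the Whittle measure, which is the counterpart of (1). We know of no comparable result for the joint law of all spacings from a general fixed distribution.

We answer the question for every continuous positive $q$. Our idea for the positive part is to read the order statistics as a Markov chain running outwards from one suitable quantile. A Hardy-type inequality bounds the relative entropy of this chain with respect to (1), and the bound agrees in the limit with the relative entropy of two Gaussian processes. For the negative part we show that any non-vanishing overlap with product measures forces a Hilbert–Schmidt condition on the limiting quantile process, and we solve this condition. Conditions of this kind are classical for the equivalence of Gaussian measures, see Varberg (1964) and Shepp (1966).

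Section 2 states the main results. Section 3 treats smoothing windows and the local polynomial estimator, for bounded and unbounded support. Section 4 gives examples and Section 5 concludes. The proofs are in the appendix.

## 2 Definition of the Model and Main Result

Let $P_n$ be the law of $(D_1,\dots,D_{n-1})$ and $R_n$ its law under (1). For an index set $S$ we write $P_n^S$ and $R_n^S$ for the laws of $(D_i)_{i\in S}$. Let $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and let $H(\mu\,|\,\nu)$ be the relative entropy. For a law $\mu$ on $\mathbb R^k$ put
$$\delta(\mu)=\inf_\Pi d(\mu,\Pi),\qquad T(\mu)=\inf_\Pi H(\mu\,|\,\Pi),$$
where $\Pi$ runs through all products of $k$ laws on $\mathbb R$. The second infimum is attained at the product of the marginals and is called the total correlation.

**Assumption 1.** The function $Q$ is continuously differentiable on $(0,1)$, and $q>0$ there.

For $\tau\in[0,1]$ let
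$$q_\tau(u)=\max\Big\{\frac{\tau}{u},\frac{1-\tau}{1-u}\Big\}.$$
This is the quantile density of the asymmetric Laplace law with density $e^{x/\tau}$ for $x<0$ and $e^{-x/(1-\tau)}$ for $x>0$. The values $\tau=0$ and $\tau=1$ give the exponential law and its reflection. Define
$$\mathcal E_\tau=\int_0^1u(1-u)\Big\{\Big(\log\frac{q}{q_\tau}\Big)'(u)\Big\}^2du,\qquad \kappa=\inf_{\tau\in[0,1]}\mathcal E_\tau ,$$
with $\mathcal E_\tau=\infty$ if $q$ is not locally absolutely continuous.

**Remark 2.1.** By Fatou's lemma $\tau\mapsto\mathcal E_\tau$ is lower semicontinuous, so the infimum is attained. Hence $\kappa=0$ if and only if $F$ is one of the above Laplace or exponential laws, up to location and scale.

**Remark 2.2.** Write $H^1$ for the absolutely continuous functions with square integrable derivative. Call $u_0\in(0,1)$ *regular* if $q\in H^1$ on a neighbourhood of $u_0$. Call the point $0$ regular of type $j\in\{0,1\}$ if, for some $\varepsilon>0$, the function $q$ is locally absolutely continuous on $(0,\varepsilon)$ and
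$$\int_0^\varepsilon u\,\big\{\big(\log (u^jq(u))\big)'\big\}^2du<\infty .$$
We speak of *uniform type* for $j=0$ and of *exponential type* for $j=1$. The point $1$ is treated by reflection.

Then $\kappa<\infty$ if and only if all points of $[0,1]$ are regular and at least one endpoint is of exponential type. If both endpoints are of exponential type, then $\mathcal E_\tau<\infty$ for every $\tau\in(0,1)$. Otherwise $\tau$ has to be the endpoint of uniform type.

**Theorem 2.3.** *Let Assumption 1 hold.*

*(a) If $\kappa=0$, then $d(P_n,R_n)\to0$.*

*(b) If $0<\kappa<\infty$, then $P_n$ and $R_n$ are mutually contiguous, and*
$$0<\liminf_{n\to\infty}\delta(P_n)\le\limsup_{n\to\infty}\delta(P_n)<1 .$$

*(c) If $\kappa=\infty$, then $\delta(P_n)\to1$.*

In particular, asymptotic independence of all spacings characterizes the asymmetric Laplace family. In cases (a) and (b), any rate of convergence in probability for a function of the spacings carries over from model (1) to the sample, and conversely. This includes uniform rates and estimators whose bandwidths are computed from the spacings. In case (c) no other choice of marginal distributions repairs the model.

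The dependence that remains in case (b) can be computed. Let $B$ be a Brownian bridge, $W$ a Brownian motion and $Y=qB$. Let $P$ and $R$ be the laws of the processes
$$t\mapsto Y(t)-Y(1/2)\qquad\text{and}\qquad t\mapsto\int_{1/2}^tq\,dW,\qquad 0<t<1 .$$
Let $\mathcal I=\int f'^2/f=\int_0^1\{(1/q)'\}^2$ be the Fisher information for location.

**Theorem 2.4.** *Let Assumption 1 hold and let $\mathcal E_\tau<\infty$. Then*
$$\lim_{n\to\infty}T(P_n)=\lim_{n\to\infty}H(P_n\,|\,R_n)=\begin{cases}\frac12\mathcal E_\tau-\frac12\log\{\tau(1-\tau)q(\tau)^2\,\mathcal I\},&0<\tau<1,\\[2pt] \frac12\mathcal E_\tau,&\tau\in\{0,1\}.\end{cases}\tag{2}$$
*The laws $P$ and $R$ are equivalent, and $dP_n/dR_n$ under $R_n$ converges in distribution to $dP/dR$ under $R$. Moreover, $d(P_n^{S_n},R_n^{S_n})\to0$ for all index sets with $|S_n|=o(n)$.*

The argument of the logarithm in (2) is the reciprocal of the asymptotic efficiency of the sample $\tau$-quantile as an estimator of location.

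## 3 Discussion of Quantile Density Estimation

Let $K$ be a symmetric Lipschitz density with support $[-1,1]$. Put $r_p(x)=(1,x,\dots,x^p)^\top$ and $x_i=(i/n-u)/h$, and let $e_0,\dots,e_p$ be the unit vectors. The estimator of $Q^{(v)}(u)$ by Jacobsen and Neumeyer (2026) is
$$\hat Q_p^{(v)}(u)=\frac{v!}{nh^{v+1}}\,e_v^\top S_{p,n}^{-1}\sum_{i=1}^nr_p(x_i)K(x_i)X_{(i)},\qquad S_{p,n}=\frac1{nh}\sum_{i=1}^nr_p(x_i)r_p(x_i)^\top K(x_i).$$
For $v\ge1$ the coefficients of the $X_{(i)}$ sum to zero. Summation by parts gives
$$\hat Q_p^{(v)}(u)=\sum_{i=1}^{n-1}w_iD_i,\qquad w_i=-\frac{v!}{nh^{v+1}}\,e_v^\top S_{p,n}^{-1}\sum_{l\le i}r_p(x_l)K(x_l),\tag{3}$$
and $w_i=0$ unless $|i/n-u|\le h$. So only a window of spacings matters. Put $S_n(\varepsilon)=\{i:|i/n-u_0|\le\varepsilon\}$.

**Theorem 3.1.** *Let Assumption 1 hold and let $u_0\in[0,1]$.*

*(a) If $u_0$ is regular, then $d(P_n^{S_n(\varepsilon_n)},R_n^{S_n(\varepsilon_n)})\to0$ for every sequence $\varepsilon_n\to0$.*

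*(b) If $u_0$ is not regular, then $\delta(P_n^{S_n(\varepsilon_n)})\to1$ for some sequence $\varepsilon_n\to0$.*

*(c) If $u_0=0$ and $q$ is regularly varying at $0$ with index $\gamma\notin\{0,-1\}$, then the convergence in (b) holds whenever $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$.*

Thus at a regular point the derivative estimators have the same law as in model (1), up to $o(1)$ in total variation. This holds jointly over all orders and all $u,h$ with $|u-u_0|+h\le\varepsilon_n$.

For the next statement we distinguish two cases. The upper boundary is analogous to the lower one.

* In the interior case $u\in(0,1)$ is fixed and regular. Put $I=[-1,1]$, $\omega=1$ and $s_n=q(u)$.
* In the boundary case $u=ch$ with $c\in[0,1)$, and $0$ is regular of type $j$. Put $I=[-c,1]$, $\omega(x)=(x+c)^{-j}$ and $s_n=q(h)$.

Further let
$$S_p=\int_Ir_pr_p^\top K,\qquad \bar K(x)=v!\,e_v^\top S_p^{-1}\int_x^1r_pK,\qquad m_n=\frac1n\sum_iw_iq(i/n).$$

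**Corollary 3.2.** *Let Assumption 1 hold, $1\le v\le p$, $h\to0$ and $nh\to\infty$. In both cases*
$$\frac{\sqrt{nh^{2v-1}}}{s_n}\big(\hat Q_p^{(v)}(u)-m_n\big)\xrightarrow{d}\mathcal N\Big(0,\int_I\bar K^2\omega^2\Big),\qquad \frac{h^{v-1}m_n}{s_n}\to\int_I\bar K\omega .$$

### 3.1 Bounded Support

Assumption 2 of Jacobsen and Neumeyer (2026) makes the point under consideration regular, and of uniform type if it is an endpoint. Then $\omega=1$, and Fubini's theorem shows that $\int_I\bar K^2$ is their variance $\mathcal V_{p,v}$. With the centring $m_n$, their condition $nh^2/(\log^2n\,\log\log n)\to\infty$ can therefore be weakened to $nh\to\infty$.

The global picture is different. If both endpoints are of uniform type, case (c) of Theorem 2.3 applies however smooth $q$ is. The sum of all spacings then fluctuates by $o_P(n^{-1/2})$, while the sums over the lower and the upper half fluctuate at order $n^{-1/2}$.

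### 3.2 Unbounded Support

For unbounded support Jacobsen and Neumeyer (2026, Theorem 3.1) prove ratio consistency under a condition that excludes $u=1-ch$. Corollary 3.2 gives the limit law in the boundary region for all tails of exponential type. These include normal, logistic and exponential tails.

The corollary also shows that some restriction is needed for consistency. At an endpoint of exponential type, for $v=1$ and $0<c<1$,
$$\frac{\hat Q^{(1)}_p(ch)}{q(ch)}\xrightarrow{P}c\int_{-c}^1\frac{\bar K(x)}{x+c}\,dx .$$
Since $|\bar K(x)|\le C(x+c)$ uniformly in $c$, the limit is $O(c)$. In particular it differs from one for small $c$.

## 4 Examples

The table classifies some standard distributions, among them four from the simulations of Jacobsen and Neumeyer (2026). In case (c) we have $T(P_n)\to\infty$, by the inequality $1-d\ge\frac12e^{-H}$.

| Distribution | Lower end | Upper end | Case | $\lim T(P_n)$ |
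|---|---|---|---|---|
| exponential | uniform type | exponential type | (a) | $0$ |
| Laplace | exponential type | exponential type | (a) | $0$ |
| half-logistic | uniform type | exponential type | (b) | $\frac32\log2-1$ |
| logistic | exponential type | exponential type | (b) | $\frac12(\log3-1)$ |
| normal | exponential type | exponential type | (b) | $\approx0.21$ |
| uniform, GLD$(0,7,7,7)$ | uniform type | uniform type | (c) | $\infty$ |
| Beta$(0.5,0.5)$, Student $t_\nu$ | not regular | not regular | (c) | $\infty$ |
| lognormal | not regular | not regular | (c) | $\infty$ |

For the half-logistic law $q(u)=2/(1-u^2)$ and $\mathcal E_0=3\log2-2$. For the logistic law $q(u)=1/\{u(1-u)\}$, $\mathcal E_{1/2}=\log4-1$ and $\mathcal I=1/3$. The Beta and Student laws fall under Theorem 3.1(c), with $\gamma=1$ and $\gamma=-1-1/\nu$.

For the normal law let $z=\Phi'/(1-\Phi)$ be the hazard rate. Then (2) equals
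$$\int_0^\infty\frac{\{z(x)-x\}^2}{z(x)}\,\Phi(x)\,dx-\frac12\log\frac\pi2 ,$$
which is finite because $0<z(x)-x<1/x$. The value in the table comes from numerical integration.

For the upper lognormal tail the integrand becomes $\{1+x-z(x)\}^2\Phi(x)/z(x)\sim1/x$, and the integral diverges. Both laws lie in the Gumbel domain, so the limit theory for a fixed number of spacings does not separate them.

## 5 Concluding Remarks

One integral of the quantile density decides whether the spacings can be treated as independent responses. If they are contiguous to any sequence of product measures, then they are contiguous to the exponential regression (1). For shrinking windows the corresponding condition is local, and model (1) then becomes exact in the limit.

Our results concern one fixed distribution and do not assert equivalence of statistical experiments. We have not determined the rate of convergence in (2), or the growth of $T(P_n)$ in case (c).

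## A Proofs

We write $X_{(i)}=Q(U_{(i)})$ with uniform order statistics $U_{(i)}$. The letter $C$ without indices denotes a generic constant.

We use the following standard properties of relative entropy on Polish spaces, see Dupuis and Ellis (1997): the chain rule, monotonicity under measurable maps, joint lower semicontinuity under weak convergence, Pinsker's inequality, and the formula
$$H(\mu\,|\,\nu)=\sup\Big\{\int\psi\,d\mu:\ \psi\text{ bounded and continuous},\ \int e^\psi d\nu=1\Big\}.\tag{4}$$
We also use a consequence of Girsanov's theorem (Liptser and Shiryaev, 2001, Section 7.2). If $dV=dW+\theta\,dt$, where $\theta$ is a nonanticipative functional of $V$ and $E\int\theta^2<\infty$, then the law of $V$ has relative entropy $\frac12E\int\theta^2$ with respect to Wiener measure.

The process
$$Z_n(t)=\sqrt n\,\{X_{(\lceil nt\rceil)}-X_{(\lceil n/2\rceil)}-Q(t)+Q(1/2)\}$$
is a function of the spacings, so it is defined under both $P_n$ and $R_n$. Under $P_n$ its finite-dimensional laws converge to those of $Z=Y-Y(1/2)$, by the joint asymptotic normality of sample quantiles (Serfling, 1980, Section 2.3.3). If $\kappa<\infty$, they converge under $R_n$ to those of $R$. This follows from Lindeberg's theorem, since $q$ is locally of bounded variation and its Riemann sums have error $O(1/n)$. For weak convergence we restrict all processes to the dyadic rationals and use the product topology.

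Put $a(u)=uq(u)$ and $b(u)=(1-u)q(u)$. For $s<s'\le t<t'$,
$$\operatorname{Cov}\big(Y(s')-Y(s),\,Y(t')-Y(t)\big)=\{a(s')-a(s)\}\{b(t')-b(t)\}.\tag{5}$$
With $\Delta=t-s$ and $\Delta q=q(t)-q(s)$,
$$\operatorname{Var}(Y(t)-Y(s))=q(t)^2\Delta(1-\Delta)-2sq(t)\,\Delta q\,\Delta+s(1-s)(\Delta q)^2.\tag{6}$$
On a compact subinterval of $(0,1)$ on which $q\in H^1$ we have $(\Delta q)^2\le\Delta\int_s^tq'^2$, and hence
$$\Big|\frac{\operatorname{Var}(Y(t)-Y(s))}{\int_s^tq^2}-1\Big|\le C\int_s^t(1+q'^2).\tag{7}$$

Finally let $\lambda(u)=\log\{u/(1-u)\}$. For any locally absolutely continuous $g$ with $\mathcal E=\int_0^1u(1-u)g'^2\,du<\infty$, the Cauchy–Schwarz inequality gives
$$|g(s)-g(t)|\le\Big|\int_s^tu(1-u)g'^2du\Big|^{1/2}|\lambda(s)-\lambda(t)|^{1/2}\le\mathcal E+\tfrac14|\lambda(s)-\lambda(t)|.\tag{8}$$

In the first two lemmas $\mathcal E_\tau<\infty$ and $g=\log(q/q_\tau)$. After replacing $X$ by $-X$ if necessary, we may assume $\tau<1$. Let $m=\max\{1,\lceil n\tau\rceil\}$.

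**Lemma A.1.** *Let $\tilde P_n$ be the law of $(X_{(m)},D_1,\dots,D_{n-1})$ and let $\tilde R_n=\mathcal L(X_{(m)})\otimes R_n$. Then $\limsup_n H(\tilde P_n\,|\,\tilde R_n)\le\mathcal E_\tau/2$.*

*Proof.* Given $X_{(m)}$, the spacings with $i\ge m$ are independent of those with $i<m$ under both laws. So the entropy is the sum of two contributions. We show that the first has upper limit at most $\frac12\int_\tau^1u(1-u)g'^2du$, using only $m/n\to\tau$. The second is absent if $\tau=0$. Otherwise it is bounded in the same way after reflection.

*Step 1: an exact formula.* Put $\phi(y)=e^y-1-y$ and
$$\ell(u)=\log b(u)=g(u)+(\lambda(\tau)-\lambda(u))_++\log(1-\tau),\tag{9}$$
where the middle term is zero if $\tau=0$. Given $X_{(m)},\dots,X_{(i)}$, the spacing $D_i$ has hazard rate $\mu(x)=(n-i)\exp\{-\ell(F(X_{(i)}+x))\}$. In model (1) its hazard rate is the constant $\mu_0=(n-i)\exp\{-\ell(i/n)\}$. With $y_i=\ell(U_{(i+1)})-\ell(i/n)$, the conditional log likelihood ratio is
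$$-y_i-\int_0^{D_i}\mu(x)\,dx+\mu_0D_i .$$
The integral is standard exponential, and $E[\mu_0D_i]=E[\mu_0/\mu(D_i)]=Ee^{y_i}$. By the chain rule the contribution equals $\sum_{i=m}^{n-1}E\phi(y_i)$. All expectations are finite for large $n$ by the bounds below.

*Step 2: a Hardy inequality.* Let $p_i(u)\propto u^i(1-u)^{n-i-1}$ be the density of $U_{(i+1)}$. Let $G$ be locally absolutely continuous with $G(i/n)=0$. Then
$$G(u)^2\le\frac{nu-i}{iu}\int_{i/n}^us^2G'(s)^2ds,\qquad \frac{nu-i}{u}\,p_i(u)=-\frac{d}{du}\{(1-u)p_i(u)\},$$
where the first relation is the Cauchy–Schwarz inequality. The function $(1-u)p_i(u)$ vanishes at $0$ and $1$. So Tonelli's theorem gives
$$EG(U_{(i+1)})^2\le\frac1i\int_0^1s^2(1-s)G'(s)^2p_i(s)\,ds=\frac{i+1}{i}\int_0^1s(1-s)G'(s)^2\Pr(N_s=i+1)\,ds,$$
where $N_s$ is binomial with parameters $n$ and $s$.

Take $G=\operatorname{sign}(y)\sqrt{2\phi(y)}$ with $y=\ell(\cdot)-\ell(i/n)$. Since
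$$(e^y-1)^2=2\int_0^y(e^x-1)e^xdx\le2\max\{1,e^y\}\phi(y),$$
we have $G'^2\le\max\{1,e^y\}\,\ell'^2$. Summation over $i$ yields
$$2\sum_{i=m}^{n-2}E\phi(y_i)\le\int_0^1s(1-s)\ell'(s)^2A_n(s)\,ds,\tag{10}$$
where
$$A_n(s)=E\Big[\frac{N_s}{N_s-1}\max\big\{1,e^{\ell(s)-\ell((N_s-1)/n)}\big\};\ m<N_s<n\Big].$$

*Step 3: passage to the limit.* Write $N=N_s$ and $t=(N-1)/n$. On the event $2\le N\le n-1$,
$$e^{|\lambda(s)-\lambda(t)|}\le6\,\frac{s(n-N)}{(1-s)(N+1)}+\frac{(1-s)N}{s(n-N+1)} .$$
The two fractions are ratios of neighbouring binomial probabilities, so each has expectation at most one. By (8) and (9),
$$\max\{1,e^{\ell(s)-\ell(t)}\}\le C(1+\tau/s)\,e^{|\lambda(s)-\lambda(t)|/4}.$$
For fixed $s$ the variables defining $A_n(s)$ are therefore uniformly integrable. The law of large numbers gives $A_n(s)\to\mathbf 1\{s>\tau\}$ for $s\ne\tau$.

The same bounds and the Cauchy–Schwarz inequality give $A_n(s)\le C(1+\tau/s)\Pr(N>m)^{1/2}$. If $\tau=0$, then $A_n\le C$ and $\ell'=g'$. If $\tau>0$, Markov's inequality for the fourth factorial moment gives $\Pr(N>m)\le Cs^4$ for large $n$, so $A_n(s)\le Cs$. Also $|\ell'-g'|\le C/s$ by (9). In both cases the integrand in (10) is at most $C\{1+s(1-s)g'(s)^2\}$. By dominated convergence the right side of (10) tends to $\int_\tau^1s(1-s)g'^2ds$.

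*Step 4: the last spacing.* Put $\zeta_n=\lambda(U_{(n)})-\lambda(1-1/n)$. For fixed $\theta<1$,
$$Ee^{\theta\zeta_n}=\frac{\Gamma(n+\theta)\Gamma(1-\theta)}{(n-1)^\theta\,\Gamma(n)}\to\Gamma(1-\theta).$$
Thus $\zeta_n=O_P(1)$, and the first inequality in (8) shows that $y_{n-1}\to0$ in probability. For large $n$, (8) and (9) give $|y_{n-1}|\le\mathcal E_\tau+|\zeta_n|/4+(-\zeta_n)_+$. Hence $Ee^{2|y_{n-1}|}$ is bounded. Since $\phi(y)\le e^{|y|}$, we get $E\phi(y_{n-1})\to0$. ∎

We now compute the corresponding entropy in the limit. Let $\operatorname{MI}$ denote mutual information.

**Lemma A.2.** *If $\tau=0$, then $H(P\,|\,R)=\mathcal E_0/2$. If $0<\tau<1$, then*
$$H(P\,|\,R)+\operatorname{MI}(Y(\tau);Z)=\tfrac12\mathcal E_\tau,\qquad \operatorname{MI}(Y(\tau);Z)=\tfrac12\log\{\tau(1-\tau)q(\tau)^2\mathcal I\}.$$

*Proof.* Let $\tau>0$. For $t\ge\tau$ define $V(t)=\int_\tau^tdZ/q$ pathwise, by partial integration. The process $V$ and the increments of $Z$ on $[\tau,1)$ determine each other. Under $R$ the process $V$ is a Brownian motion. Under $P$ the representation $dB=dW-B\,dt/(1-t)$ gives
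$$dV=dW+g'B\,dt,\qquad B(t)=\frac1{q(t)}\Big\{Y(\tau)+\int_\tau^tq\,dV\Big\}.$$
Given $Y(\tau)$, the drift is a nonanticipative functional of $V$. The expected conditional relative entropy is therefore $\frac12\int_\tau^1t(1-t)g'^2dt$.

Time reversal gives the analogous expression on $(0,\tau]$, and the two parts are conditionally independent under both laws. Hence
$$H\big(\mathcal L(Y(\tau),Z)\,\big|\,\mathcal L(Y(\tau))\otimes R\big)=\mathcal E_\tau/2 .$$
The chain rule turns this into the first identity.

If $\tau=0$, the same argument applies to $V(t)=\lim_{\varepsilon\to0}\int_\varepsilon^tdZ/q$, without conditioning. Indeed $\operatorname{Var}Y(\varepsilon)=O(\varepsilon^{1/2})$ by (8), so that $Y(t)=\lim_k\int_{2^{-k}}^tq\,dV$ almost surely.

For the second identity, note that $\operatorname{Var}(Y(\tau)\,|\,Z)$ is the infimum of $\operatorname{Var}\sum_jc_jY(t_j)$ over all finite sums with $\sum_jc_j=1$. Let $\chi=1/q$ on $(0,1)$ and $\chi(0)=\chi(1)=0$. For fixed nodes $0=t_0<t_1<\dots<t_{k+1}=1$, generalized least squares shows, as in Ogawa (1951), that the reciprocal of the minimum is
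$$\sum_{j=1}^{k+1}\frac{\{\chi(t_j)-\chi(t_{j-1})\}^2}{t_j-t_{j-1}}.$$
By (8) we have $\chi(u)\le C\{u(1-u)\}^{3/4}$, so $\chi$ is continuous on $[0,1]$. The supremum of these sums is therefore $\int\chi'^2=\mathcal I$. Thus $\operatorname{Var}(Y(\tau)\,|\,Z)=1/\mathcal I$, and the formula for Gaussian mutual information finishes the proof. ∎

The next lemma restricts the correlations of a normal vector that overlaps with a product measure. Its proof combines two known devices. The best Hellinger affinity with a product is an operator norm, see Lapidoth and Pfister (2019), and maximal correlations control variances through random signs, see Bradley (1992).

**Lemma A.3.** *For every $\eta\in(0,1]$ there are $\rho<1$ and $M<\infty$, with $M=0$ for $\eta=1$, such that the following holds. Let $\mu_n$ converge weakly to a nondegenerate normal law $\mu$ on $\mathbb R^k$ with correlation matrix $\Sigma$. If $\liminf\delta(\mu_n)\le1-\eta$, then*
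$$\max_{i\ne j}|\Sigma_{ij}|\le\rho,\qquad\sum_{i\ne j}\Sigma_{ij}^2\le M.\tag{11}$$

*Proof.* Along a subsequence, nearly optimal product laws converge weakly on $[-\infty,\infty]^k$ to a product law $\Pi$. Lower semicontinuity gives $d(\mu,\Pi)\le1-\eta$.

Split the coordinates into two groups $S$ and $S^c$, written $x$ and $y$. The absolutely continuous part of $\Pi$ has a density $\pi_1(x)\pi_2(y)$ with $\int\pi_1\le1$ and $\int\pi_2\le1$. If $\varphi$ is the density of $\mu$, then
$$\eta\le\iint\min\{\varphi,\pi_1\pi_2\}\le\iint\sqrt{\varphi(x,y)}\sqrt{\pi_1(x)}\sqrt{\pi_2(y)}\,dx\,dy .$$
The last integral is unchanged by invertible affine maps of $x$ and of $y$. It is also unchanged if the shorter vector is padded with independent standard normal coordinates under both laws. So we may take $\varphi=\prod_j\varphi_j(x_j,y_j)$, where the $\varphi_j$ are standard bivariate normal densities whose correlations $\rho_j$ are the canonical correlations.

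With $\sigma_j=(1-\rho_j^2)^{1/2}$, direct integration gives
$$\int\sqrt{\varphi_j(x,y)}\,e^{-y^2/(4\sigma_j)}dy=\Big(\frac{2\sigma_j}{1+\sigma_j}\Big)^{1/2}e^{-x^2/(4\sigma_j)} .$$
By Schur's test the kernel $\sqrt\varphi$ has operator norm at most $\prod_j\{2\sigma_j/(1+\sigma_j)\}^{1/2}\le\prod_j(1-\rho_j^2)^{1/8}$. Hence, for every split,
$$\max_j\rho_j\le\rho:=(1-\eta^8)^{1/2},\qquad\sum_j\rho_j^2\le8\log(1/\eta).$$
This proves the first bound in (11).

Put $\Lambda=(1+\rho)/(1-\rho)$. Let $c\in\mathbb R^k$, and let $\tilde c$ arise from $c$ by changing the signs on $S$. The bound on the largest canonical correlation gives $c^\top\Sigma c\le\Lambda\,\tilde c^\top\Sigma\tilde c$. Averaging over all subsets $S$ yields $\|\Sigma\|\le\Lambda$.

The $\rho_j$ are the singular values of $\Sigma_{SS}^{-1/2}\Sigma_{SS^c}\Sigma_{S^cS^c}^{-1/2}$. Therefore $\sum_{i\in S,\,j\notin S}\Sigma_{ij}^2\le8\Lambda^2\log(1/\eta)$. Averaging over $S$ once more gives the second bound, with $M=32\Lambda^2\log(1/\eta)$. ∎

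**Lemma A.4.** *Let Assumption 1 hold and let $J\subset(0,1)$ be an open interval. Suppose that, with fixed $\rho<1$ and $M<\infty$, the correlation matrix of $(Y(t_j)-Y(t_{j-1}))_{j\le k}$ satisfies (11) for all $t_0<\dots<t_k$ in $J$. Then every point of $J$ is regular, and so are $0$ and $1$ if they are endpoints of $J$. If $J=(0,1)$, then $\kappa<\infty$, and if in addition $M=0$, then $\kappa=0$.*

*Proof. Step 1: Hölder continuity.* Let $s<t$ lie in a compact interval $J'\subset J$, with $q(s)\ne q(t)$. Choose $x\in(s,t)$ with $q(x)=\{q(s)+q(t)\}/2$. Both $Y(x)-Y(s)$ and $Y(t)-Y(x)$ differ from $\frac12\{q(t)-q(s)\}B(x)$ by at most $C\sqrt{t-s}$ in $L^2$. If $|q(t)-q(s)|/\sqrt{t-s}$ were unbounded on $J'$, their correlation would come arbitrarily close to one, contrary to (11). So this ratio is bounded. By (6), $\operatorname{Var}(Y(t)-Y(s))\le C(t-s)$ on $J'$.

*Step 2: interior points.* Let $u_0\in J$. Suppose that $a(s)\ne a(s')$ for some $s<s'<u_0$ in $J$, and fix $t'>u_0$ in $J$. By (5), (11) and Step 1, the sums
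$$\sum_j\frac{\{b(t_j)-b(t_{j-1})\}^2}{t_j-t_{j-1}}$$
are bounded over all partitions of $[s',t']$. By F. Riesz's criterion $b\in H^1[s',t']$, so $u_0$ is regular.

The same conclusion holds by symmetry if $b$ is not constant on $J\cap(u_0,1)$. In the remaining case $a$ is constant to the left of $u_0$ and $b$ is constant to the right. Then $q$ is Lipschitz near $u_0$.

*Step 3: a double integral.* Put $\alpha=a'/q$ and $\beta=-b'/q$. Take equidistant partitions of $J'$ with mesh $\Delta\to0$. By (5) and (7), the step function with value $\Sigma_{ij}^2/\Delta^2$ on cell $(i,j)$ converges to $\alpha(s)^2\beta(t)^2$ for almost all $s<t$. Fatou's lemma and $J'\uparrow J$ give
$$\iint_{s<t,\ s,t\in J}\alpha(s)^2\beta(t)^2\,ds\,dt\le M.\tag{12}$$

*Step 4: endpoints.* Let $0$ be an endpoint of $J$. For large $k$ put $J_k=(e^{-k-1},e^{-k})$ and
$$x_k=\Big(\int_{J_k}\alpha^2\,\frac{du}u\Big)^{1/2},\qquad y_k=\Big(\int_{J_k}u\beta^2\,du\Big)^{1/2}.$$
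The identity $(1-u)\alpha+u\beta=1$ and the triangle inequality in $L^2(J_k,du/u)$ give $x_k+y_k\ge1$. Integrating over the sets $J_{k+1}\times J_k$ in (12) gives $\sum_kx_{k+1}^2y_k^2\le e^2M$. Choose $k_0$ with $x_{k+1}y_k<1/4$ for all $k\ge k_0$. There are two possibilities.

* Suppose $y_k\ge1/2$ for some $k\ge k_0$. Then $x_{k+1}<1/2$, so $y_{k+1}>1/2$, and by induction all later $y_k$ exceed $1/2$. Hence $\sum x_k^2<\infty$. Since $\alpha=u(\log a)'$, the point $0$ is of exponential type.
* Otherwise $x_k>1/2$ for all $k\ge k_0$, and hence $\sum y_k^2<\infty$. Since $\beta=1-(1-u)(\log q)'$, the point $0$ is of uniform type.

The point $1$ is treated by reflection.

*Step 5: the whole interval.* Let $J=(0,1)$. If both endpoints were of uniform type, (8) applied to $\log q$ would give $\operatorname{Var}Y(u)\to0$ as $u\to0$ and as $u\to1$. The correlation of $Y(1/2)-Y(\varepsilon)$ and $Y(1-\varepsilon)-Y(1/2)$ would then tend to $-1$, contrary to (11). So $\kappa<\infty$ by Remark 2.2.

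If $M=0$, all covariances (5) vanish. Let $\tau$ be the supremum of all $s\in[0,1]$ such that $a$ is constant on $(0,s)$. For each $t\in(\tau,1)$ the function $a$ is not constant on $(0,t)$, so $b$ is constant on $[t,1)$. By continuity $q$ is a multiple of $q_\tau$. ∎

We can now prove the results of Section 2.

**Proof of Theorem 2.4.** *Relative entropy.* By Lemma A.2 the right side of (2) equals $H(P\,|\,R)$. Monotonicity and lower semicontinuity, applied to $Z_n$, give $\liminf H(P_n\,|\,R_n)\ge H(P\,|\,R)$. By the chain rule,
$$H(\tilde P_n\,|\,\tilde R_n)=H(P_n\,|\,R_n)+\operatorname{MI}(X_{(m)};D_1,\dots,D_{n-1}).$$
The last term is nonnegative. If $\tau>0$, its lower limit is at least $\operatorname{MI}(Y(\tau);Z)$, because $(\sqrt n\{X_{(m)}-Q(\tau)\},Z_n)$ converges in law to $(Y(\tau),Z)$. Lemmas A.1 and A.2 now give $\limsup H(P_n\,|\,R_n)\le H(P\,|\,R)$.

*Total correlation.* Clearly $T(P_n)\le H(P_n\,|\,R_n)$. For the lower bound take the dyadic partition of $[2^{-l},1-2^{-l}]$ with mesh $2^{-k}$. Let $P^{k,l}$ and $R^{k,l}$ be the laws of the increments over its cells under $P$ and $R$. The increments of $Z_n$ depend on disjoint groups of spacings, so
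$$\liminf_nT(P_n)\ge T(P^{k,l})=H(P^{k,l}\,|\,R^{k,l})-\frac12\sum_j(\theta_j-1-\log\theta_j).$$
Here $\theta_j$ is the variance ratio in (7) for the $j$th cell. By (7), $\sum_j|\theta_j-1|$ stays bounded and $\max_j|\theta_j-1|\to0$ as $k\to\infty$. So the last sum tends to zero. Letting $k\to\infty$ and then $l\to\infty$, the entropies increase to $H(P\,|\,R)$. This proves (2).

*Likelihood ratio.* Since $H(P\,|\,R)<\infty$, we have $P\ll R$. Two Gaussian measures are either equivalent or singular by the Feldman–Hájek theorem. Hence $L=dP/dR$ is positive $R$-almost surely.

Let $L_n=dP_n/dR_n$ and $\varepsilon>0$. By (4) there is a bounded continuous $\psi$ with $\int e^\psi dR=1$ and
$$H(P\,|\,e^\psi R)=H(P\,|\,R)-\int\psi\,dP\le\varepsilon^2/2 .$$
Put $c_n=E_{R_n}e^{\psi(Z_n)}$, so that $c_n\to1$. By the convergence of the entropies,
$$H\big(P_n\,\big|\,c_n^{-1}e^{\psi(Z_n)}R_n\big)=H(P_n\,|\,R_n)-E_{P_n}\psi(Z_n)+\log c_n\to H(P\,|\,e^\psi R).$$
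Pinsker's inequality yields
$$E_R|L-e^\psi|\le\varepsilon,\qquad\limsup_nE_{R_n}|L_n-e^{\psi(Z_n)}|\le\varepsilon.\tag{13}$$
Since $\varepsilon$ is arbitrary, $L_n$ converges in law to $L$, and $d(P_n,R_n)\to d(P,R)<1$.

*Small index sets.* Let $Z_n'$ arise from $Z_n$ by replacing $D_i$ with $q(i/n)/n$ for $i\in S_n$. Under $R_n$ the difference $Z_n(t)-Z_n'(t)$ is centred with variance $O(|S_n|/n)$ for each $t$. So (13) also holds with $Z_n'$ in place of $Z_n$.

Under $R_n$ the process $Z_n'$ is independent of $(D_i)_{i\in S_n}$, and $E_{R_n}e^{\psi(Z_n')}\to1$. The density of $P_n^{S_n}$ with respect to $R_n^{S_n}$ is $E_{R_n}[L_n\,|\,D_i,\ i\in S_n]$. Taking conditional expectations in (13) therefore gives $\limsup2\,d(P_n^{S_n},R_n^{S_n})\le\varepsilon$. ∎

**Proof of Theorem 2.3.** Part (a) follows from Remark 2.1, Lemma A.1 and Pinsker's inequality.

If $\kappa<\infty$, the limit $L$ of the likelihood ratios is positive and has mean one. Le Cam's first lemma gives mutual contiguity. Also $\limsup\delta(P_n)\le d(P,R)<1$.

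Now suppose that $\liminf\delta(P_n)\le1-\eta$ with $\eta>0$. The quantity $\delta$ does not increase when disjoint groups of coordinates are replaced by real functions of these groups. So Lemma A.3 applies to the increments of $Z_n$ over any finite partition, with constants that depend only on $\eta$. Lemma A.4 gives $\kappa<\infty$, and $\kappa=0$ if $\eta=1$. This proves (c) and the lower bound in (b). ∎

It remains to treat the windows.

**Proof of Theorem 3.1.** (a) Keep $q$ on a small neighbourhood of $u_0$. Where the neighbourhood does not reach the endpoint, continue $q$ continuously by a multiple of $1/u$ to the left and by a multiple of $1/(1-u)$ to the right. The new quantile density has $\kappa<\infty$ by Remark 2.2.

Generate both samples from the same $U_{(i)}$. Since $\max_i|U_{(i)}-i/n|\to0$ in probability, their spacings in $S_n(\varepsilon_n)$ coincide with probability tending to one. The laws $R_n^{S_n(\varepsilon_n)}$ coincide for large $n$. Now apply the last assertion of Theorem 2.4.

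(b) Fix $\varepsilon>0$ and let $J=(u_0-\varepsilon,u_0+\varepsilon)\cap(0,1)$. If $\liminf\delta(P_n^{S_n(\varepsilon)})<1$, then Lemmas A.3 and A.4 show, as above, that $u_0$ is regular. Hence $\delta(P_n^{S_n(\varepsilon)})\to1$ for each fixed $\varepsilon$. A diagonal argument gives the sequence $\varepsilon_n$.

(c) Represent the $U_{(i)}$ as normalized sums of exponential variables. The central limit theorem shows that the finite-dimensional laws of $\sqrt{n/\varepsilon_n}\,(U_{(\lceil n\varepsilon_nt\rceil)}-\varepsilon_nt)$ converge to those of $W$. Moreover $q(\varepsilon_nt)/q(\varepsilon_n)\to t^\gamma$ locally uniformly in $t>0$ (Bingham et al., 1987, Theorem 1.5.2). So the finite-dimensional laws of
$$\frac{\sqrt{n/\varepsilon_n}}{q(\varepsilon_n)}\big\{X_{(\lceil n\varepsilon_nt\rceil)}-Q(\varepsilon_nt)\big\}$$
converge to those of $t^\gamma W(t)$.

For this process (5) holds with $a(t)=t^{\gamma+1}$ and $b(t)=t^\gamma$, and both functions are strictly monotone. Consider its increments over $(2^{-j-1},2^{-j}]$ for $j=1,\dots,k$. Neighbouring increments have a nonzero correlation, which by scaling does not depend on $j$. So the sum in (11) is unbounded in $k$, and Lemma A.3 gives the claim. ∎

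**Proof of Corollary 3.2.** By Theorem 3.1(a) we may work in model (1). With $k_i=h^vw_iq(i/n)/s_n$, the two quantities in the corollary are
$$(nh)^{-1/2}\sum_ik_i(\xi_i-1)\qquad\text{and}\qquad(nh)^{-1}\sum_ik_i .$$
Riemann approximation in (3) gives $h^vw_i=\bar K(x_i)+o(1)$ uniformly over the window. In the interior case $q(i/n)/s_n\to1$ uniformly over the window, so the $k_i$ are bounded.

In the boundary case the first inequality in (8) shows that $u^jq(u)$ is slowly varying at $0$. Hence $q(i/n)/s_n-\omega(x_i)\to0$ uniformly when $x_i$ stays away from $-c$. The second inequality, applied near $0$, gives $q(i/n)/s_n\le C(i/nh)^{-5/4}$ on the window. By (3) we have $|h^vw_i|\le Ci/(nh)$, and so $|k_i|\le C(i/nh)^{-1/4}$.

In both cases dominated convergence gives
$$\frac1{nh}\sum_ik_i\to\int_I\bar K\omega,\qquad\frac1{nh}\sum_ik_i^2\to\int_I\bar K^2\omega^2,\qquad\frac1{nh}\sum_i|k_i|^3=O(1).$$
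Lyapunov's theorem completes the proof. ∎
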